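# The Value of Full Information in Gaussian Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham et al. (2020) showed that a smoothed soft classifier receives a stronger robustness certificate from the distribution of its scores (*full information*) than from vote probabilities. Their comparison keeps the classifier fixed. We determine the size of this advantage for Gaussian smoothing and $\ell_2$ perturbations when each method may choose its own base classifier and noise level.

Suppose that the verifier sees only the outputs of the base classifier on $N$ noisy samples, and that there are $K=N^{\kappa+o(1)}$ classes with $\kappa<1$. Over all tasks and dimensions, the largest factor by which full information improves on the radius of the standard top-class vote count tends to $\sqrt{1+\kappa}$. Against verifiers that count the votes of every class, the limit is $2/(1+\sqrt{1-\kappa})$ for $\kappa\le1/2$. For a fixed number of classes the advantage therefore vanishes. The upper bounds come from an explicit conversion of any soft classifier into a hard one, which is more expensive to evaluate. The advantage is unbounded if the noise level cannot be changed, and it is also unbounded for a norm-based smoothing measure under $\ell_\infty$ perturbations.

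## 1 Introduction

Randomized smoothing certifies a prediction by evaluating a base classifier on noisy copies of the input. The standard procedure counts how often the top class is returned and converts that count into a radius (Cohen et al., 2019). It discards the classifier's scores.

Dvijotham et al. (2020) introduced *full-information* certification, which uses the distribution of those scores. They proved that, for a given soft classifier, it is at least as strong as *information-limited* certification. Later work developed other score-based certificates (Kumar et al., 2020; Delattre et al., 2024).

For a fixed classifier the improvement can be large. A classifier that always gives the correct class a score of $0.51$ looks fragile if only its mean is known, although it is constant. But rounding its scores removes the problem. Comparisons of this kind do not tell us whether scores allow a larger radius to be certified on a given *task*. Answering that requires a bound over all soft classifiers and all ways of using their scores.

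**Contributions.** For Gaussian smoothing and $\ell_2$ perturbations, we prove the following.

1. We convert any soft classifier, smoothed at level $\sigma$, into a hard classifier smoothed at a level $\tau<\sigma$. Suppose that some score-based verifier certifies radius $r$ at a point from $N$ samples, and that $\Phi(-r/\tau)\le3/N$. Then the hard classifier errs there with probability at most $2(K-1)\Phi(-r/\tau)$, in every dimension (Theorem 1).
2. We deduce the two factors stated in the abstract, and show that the vertices of a regular simplex attain both (Theorem 3).
3. We show that the advantage becomes polynomial in $N$ at a fixed noise level. We also show that the result does not extend to all smoothing measures: for a norm-based measure and $\ell_\infty$ perturbations, the advantage can be of order $d/\log d$ even after tuning the scale (Theorem 4).

## 2 Black-box verification from $N$ samples

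Let $\Phi$ be the standard normal distribution function and put $u(p)=\Phi^{-1}(1-p)$, so that $u(p)\sim\sqrt{2\log(1/p)}$ as $p\to0$. We write $Z$ for a standard Gaussian vector and $W,W'$ for independent standard Gaussian scalars. The Euclidean norm is $|\cdot|$. We assume $N\ge20$ throughout.

A *soft classifier* $H$ maps $\mathbb R^d$ measurably to probability vectors over $K\ge2$ labels. A *hard classifier* $h$ returns one of the $K$ labels, which we identify with a vertex of the probability simplex. As in Cohen et al. (2019), a classifier may use fresh randomness on each call. We say that $H$ is *$r$-robust at $(x,c)$* for noise level $\sigma$ if

$$\mathrm E\,(H_c-H_j)(x+v+\sigma Z)>0\qquad\text{for all } j\ne c \text{ and } |v|\le r .$$

**Definition 2.1 (Verifiers).** A verifier is a possibly randomized test that knows $x,c,\sigma,r$. The classifier is evaluated at $N$ independent points $X_i\sim\mathcal N(x,\sigma^2I)$, which are not shown to the verifier.

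- A *score verifier* sees the vectors $H(X_i)$.
- A *label verifier* sees the labels $h(X_i)$ of a hard classifier.
- A *top-count verifier* sees only the number of $i$ with $h(X_i)=c$.

A verifier is *sound* if it accepts with probability at most $0.01$ on every classifier of its type that is not $r$-robust at $(x,c)$. It *certifies* a classifier if it is sound and accepts with probability at least $0.99$.

Algorithm 1 of Dvijotham et al. is a score verifier for every choice of $f$-divergences. Their information-limited setting, which uses the probabilities of the top class and of a rival, corresponds to label verifiers. Their Algorithm 2, like the procedure of Cohen et al., computes its radius from the top count.

**Definition 2.2 (Certifiable radius of a task).** A *task* $\mathcal T$ is a set of labelled points $(x,c)$ in which at least two labels occur. Let $R_{\rm score}(\mathcal T)$ be the supremum of the $r$ for which one soft classifier, at one noise level, is certified at radius $r$ at every point of $\mathcal T$ by score verifiers. Define $R_{\rm label}$ and $R_{\rm top}$ in the same way with hard classifiers.

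A score verifier can draw a label from each score vector, so $R_{\rm top}\le R_{\rm label}\le R_{\rm score}$. We measure the value of full information by

$$G_{\rm top}(N,K)=\sup_{\mathcal T}\frac{R_{\rm score}(\mathcal T)}{R_{\rm top}(\mathcal T)},\qquad G_{\rm label}(N,K)=\sup_{\mathcal T}\frac{R_{\rm score}(\mathcal T)}{R_{\rm label}(\mathcal T)} .$$

The suprema run over all dimensions and all tasks with $R_{\rm score}>0$.

## 3 Our conversion procedure

We split the noise variance as $\sigma^2=\tau^2+\omega^2$. The first part is the new smoothing noise, and the second is absorbed into the new base classifier.

> **Procedure HARDEN.** *Inputs:* a soft classifier $H$, levels $0<\tau<\sigma$, and a point $y$.
>
> 1. Set $\omega=\sqrt{\sigma^2-\tau^2}$.
> 2. For each pair $c\ne j$, let $F_y^{-1}$ be the quantile function of $(H_c-H_j)(y+\omega Z)$, and set
> $$q_y(w)=F_y^{-1}\big(\Phi(w/\omega)\big),\qquad T_{cj}(y)=\mathrm E\,q_y(\sigma W).$$
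> 3. Return the label $c$ with $T_{cj}(y)>0$ for all $j\neq c$. If there is none, return a uniformly random label.

Since $T_{jc}=-T_{cj}$, at most one label qualifies in step 3.

Plain averaging of the scores would compute $\mathrm E\,q_y(\omega W)$. Step 2 uses $\sigma$ in place of $\omega$, which restores the weight of rare scores. For example, if $d=1$ and $H_c-H_j$ is monotone, then $T_{cj}$ is exactly the original smoothed margin.

**Theorem 1 (From scores to votes).** Let $h$ be the classifier that HARDEN builds from $H,\sigma,\tau$. Suppose that a score verifier with $N$ samples certifies $H$ at $(x,c)$ with radius $r$ and noise level $\sigma$. If $\varepsilon:=\Phi(-r/\tau)\le3/N$, then

$$\mathbb P[h(x+\tau Z)\ne c]\le2(K-1)\varepsilon,\qquad \mathbb P[h(x+\tau Z)=j]\le4\varepsilon\quad(j\ne c).$$

A half-space at distance $r$ has probability exactly $\varepsilon$. Thus each rival class behaves, up to a constant factor, no worse than a half-space at the certified distance. The classifier $h$ does not depend on $x$, on $r$, or on the verifier.

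The proof is in Appendices A.2 and A.3. A minimax argument replaces the verifier by the mean of one monotone function of the score. The localization lemma then reduces the problem to a line segment.

The quantiles in step 2 can be estimated with black-box access to $H$, as shown in Appendix A.4.

**Proposition 2 (Sampled version).** In Theorem 1, suppose that $\varepsilon\le3/(4N)$. Replace $F_y^{-1}$ by the empirical quantile function of $n\ge\varepsilon^{-4\sigma/(\sigma-\tau)}\log(2/\varepsilon)$ fresh samples. Then the conclusion holds with the constants $3$ and $6$ in place of $2$ and $4$.

## 4 Theoretical analysis of full-information certification

### 4.1 The exact advantage under Gaussian smoothing

**Theorem 3.** For all $N\ge20$ and $K\ge2$,

$$G_{\rm top}(N,K)\le\frac{u\big(1/(200NK)\big)}{u(5/N)}. \tag{1}$$

If $N\to\infty$ and $\log K/\log N\to\kappa\in[0,1)$, then

$$G_{\rm top}(N,K)\to\sqrt{1+\kappa},\qquad \limsup G_{\rm label}(N,K)\le\frac2{1+\sqrt{1-\kappa}} .$$

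For $\kappa\le1/2$, $G_{\rm label}(N,K)$ converges to this upper bound.

The upper bounds are proved in Appendix A.5 and the lower bounds in Appendix A.6. The extremal task consists of $K$ equidistant points. Linear scores let a verifier treat each rival separately and certify almost half the distance between points. A vote for the correct class has to defeat all $K-1$ rivals at once.

Applied to the set of points that a score verifier certifies, the upper bounds also compare certified accuracies. On any data distribution, the certified accuracy that full information attains at radius $r$ is attained by a top-count verifier at $r$ divided by the right side of (1). For $K=1000$ and $N=10^6$ that divisor is below $1.55$.

Here $N$ counts calls to the base classifier being certified, and one call to $h$ requires many calls to $H$. Polynomially many suffice. For fixed $\eta\in(0,1]$, the sampled version makes $N^{O(1/\eta)}$ calls to $H$ and loses a factor $\sqrt{1+\kappa+\eta}+o(1)$ with a top-count verifier (Appendix A.5).

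### 4.2 Settings where the advantage is unbounded

**Theorem 4.** The following hold for $K=2$.

(a) *Fixed noise level.* For all large $N$ there is a task on which score verifiers certify radius $0.09\sqrt{2\log N}$ at $\sigma=1$. At $\sigma=1$, label verifiers cannot certify any hard classifier on this task beyond radius $N^{-1/10}$.

(b) *Norm-based noise.* Replace the Gaussian by the density proportional to $\exp(-\lambda\|z\|_\infty)$, with $\lambda>0$ chosen freely, and measure perturbations in $\ell_\infty$. There is an absolute constant $C$ such that, for $d\ge2$ and $N\ge Cd$, the task $\{(e_1,1),(-e_1,2)\}$ has $R_{\rm score}\ge1/2$ and $R_{\rm label}\le2(\log N)/d$.

The proof is in Appendix A.7. In both examples the scores take at most three values. Their role is to let a rare event decide the prediction, which a majority vote between two labels cannot do.

## 5 Connections with prior work

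Table 1 places existing procedures in the three classes of Definition 2.1.

| Verifier sees | Examples | Largest gain from full information |
|---|---|---|
| Top count | Cohen et al., CERTIFY; Dvijotham et al., Algorithm 2 | $\sqrt{1+\kappa}$, for $\kappa<1$ |
| All labels | Cohen et al., Theorem 1; Dvijotham et al., Theorem 2 | $2/(1+\sqrt{1-\kappa})$, for $\kappa\le\frac12$ |
| All scores | Dvijotham et al., Algorithm 1; Kumar et al. | $1$ |

Table 1: Limiting gains for Gaussian smoothing, with the classifier and noise level optimized for each task.

**Cohen et al. (2019)** prove that their certificate is optimal given the label probabilities of a fixed classifier. We reuse their half-space construction. Theorem 3 compares their procedure with verifiers that have more information and use other classifiers.

**Dvijotham et al. (2020)** prove that full information is never worse for a fixed soft classifier (their Corollary 3). They give no upper bound on the gain, and we know of no earlier sharp bound at the level of tasks. Our Lemma 5 also gives the ceiling $r<\sigma u(3/N)$. This is about $3.2$ for the variance and sample size stated in their Section 6.1, so the radius $9.42$ reported there is not certifiable in the sense of Definition 2.1.

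**Kumar et al. (2020)** derive the tight Gaussian certificate from the distribution function of a score. It is our functional $\mathcal C$ in Appendix A.2. The quantile inequality (5) underlies the median smoothing of Chiang et al. (2020). The additions here are the rescaled statistic $T_{cj}$ and its tail bound.

**Yang et al. (2020)**, Blum et al. (2020) and Hayes (2020) study dimension-dependent limits for $\ell_p$ perturbations with $p>2$. Gao et al. (2020) study which labelings remain realizable after smoothing. These works do not bound the gain of scores over votes.

**Mohapatra et al. (2020)**, Li et al. (2022) and Ettedgui et al. (2022) obtain larger certificates from sample locations or from additional noise distributions. Such verifiers fall outside Definition 2.1, as do verifiers that know a Lipschitz constant of the base classifier.

Our proofs borrow localization from Lovász & Simonovits (1993). The error estimates in Appendix A.6 are the classical ones for orthogonal signalling (Gallager, 1968). Theorem 4(a) uses the standard second-moment calculation from sparse detection (see Donoho & Jin, 2004).

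## 6 Conclusion

Under Gaussian smoothing, scores can improve the certificate of a given classifier a great deal. They improve the best certifiable $\ell_2$ radius of a task by at most $\sqrt{1+\kappa}+o(1)$, and this is sharp for $\kappa<1$. We have not determined the limit of $G_{\rm label}$ for $\kappa>1/2$, or the advantage when both methods are charged for their total number of calls to $H$.

## A Appendix

### A.1 Background

**Gaussian shifts** (Cohen et al., 2019; Salman et al., 2019). If a possibly randomized event has probability $p$ under $\mathcal N(y,\sigma^2I)$, then its probability $p'$ under $\mathcal N(y+v,\sigma^2I)$ satisfies

$$\Phi\big(\Phi^{-1}(p)-|v|/\sigma\big)\le p'\le\Phi\big(\Phi^{-1}(p)+|v|/\sigma\big). \tag{2}$$

**Localization** (Lovász & Simonovits, 1993; Kannan et al., 1995). Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $a,b\in\mathbb R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that

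$$\int_0^1\ell(t)^{d-1}f_i\big((1-t)a+tb\big)\,dt>0\qquad(i=1,2).$$

**Contraction** (Caffarelli, 2000). Suppose that a probability density on $\mathbb R$ is the product of a Gaussian density of variance $\tau^2$ and a log-concave function. Then it is the law of $\Gamma(W)$ for some $\tau$-Lipschitz map $\Gamma$.

**Indistinguishability.** Suppose that a classifier is certified, and that the output law of a second classifier under $\mathcal N(x,\sigma^2I)$ is within total variation distance $3/N$ of its own. The two samples of size $N$ are then within distance $1-(1-3/N)^N<0.98$. The verifier accepts the second classifier with probability above $0.01$, so that classifier is robust too.

### A.2 Replacing a verifier by a monotone statistic

Put $\rho=r/\sigma$. For a law $P$ on $[-1,1]$ with distribution function $F_P$, define

$$\mathcal C(P)=\mathrm E\,F_P^{-1}\big(\Phi(W-\rho)\big)=-1+\int_{-1}^1\Phi\big(\Phi^{-1}(1-F_P(t))-\rho\big)\,dt,$$

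and let $\mathcal B=\{P:\mathcal C(P)\le0\}$.

The function $p\mapsto\Phi(\Phi^{-1}(p)-\rho)$ is continuous, increasing and convex on $[0,1]$. Hence $\mathcal C$ is weakly continuous, convex, and monotone in the stochastic order. It follows that $\mathcal B$ is convex, weakly compact, and closed under moving mass downward.

If $q:\mathbb R\to[-1,1]$ is nondecreasing, the definition gives

$$\mathcal C\big(\text{law of }q(\sigma W+r)\big)=\mathrm E\,q(\sigma W). \tag{3}$$

**Lemma 5.** Suppose that a score verifier certifies $H$ at $(x,c)$ with radius $r$. Fix $j\ne c$, and let $P$ be the law of $(H_c-H_j)(x+\sigma Z)$. Then $r<\sigma u(3/N)$, and there is a nondecreasing $g:[-1,1]\to[0,1]$ with

$$\mathrm E_P\,g>m+\frac3N,\qquad\text{where } m=\sup_{P'\in\mathcal B}\mathrm E_{P'}\,g. \tag{4}$$

*Proof.* We first show that $\mathrm{TV}(P,P')>3/N$ for every $P'\in\mathcal B$.

Let $Y=H(x+\sigma Z)$ and $S=Y_c-Y_j$. Couple $S'\sim P'$ with $Y$ so that $\mathbb P[S'\ne S]=\mathrm{TV}(P,P')$. Set $Y'=Y$ if $S'=S$, and otherwise set $Y'=\frac{1+S'}2e_c+\frac{1-S'}2e_j$. In both cases $Y'_c-Y'_j=S'$.

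Define a classifier $H'$ as follows. On input $z$ it computes $F_{P'}^{-1}(\Phi((z_1-x_1)/\sigma))$, and then samples $Y'$ conditionally on $S'$ taking this value. (For $d\ge2$, the coordinate $z_2$ can supply the randomness.)

At $x$, the output of $H'$ has the law of $Y'$. At $x-re_1$, its smoothed margin is $\mathcal C(P')\le0$, so it is not robust. Indistinguishability now gives $\mathrm{TV}(P,P')>3/N$.

The law $\Phi(\rho)P+\Phi(-\rho)\delta_{-1}$ belongs to $\mathcal B$, because the integrand in $\mathcal C$ is at most $1/2$ for it. Thus $\Phi(-\rho)>3/N$, which is the first claim.

Total variation distance is the supremum of $\mathrm E_Pg-\mathrm E_{P'}g$ over continuous $g:[-1,1]\to[0,1]$. It is therefore lower semicontinuous and attains its minimum on $\mathcal B$. By Sion's minimax theorem, some continuous $g_0$ satisfies (4).

To make it monotone, put $g(s)=\max_{t\le s}g_0(t)=g_0(\psi(s))$, where $\psi(s)\le s$ is the largest maximizer. The map $\psi$ is nondecreasing and sends laws in $\mathcal B$ to laws in $\mathcal B$. Replacing $g_0$ by $g$ thus does not increase $m$, and it does not decrease the mean under $P$. ∎

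### A.3 Proof of Theorem 1

Fix $j\ne c$ and write $\phi=H_c-H_j$, $s=r/\tau$ and $E=\{y:T_{cj}(y)\le0\}$. We claim that

$$\mathbb P[x+\tau Z\in E]\le2\varepsilon .$$

The claim implies the theorem. By a union bound, $c$ wins every comparison except with probability $2(K-1)\varepsilon$. Label $j$ is returned only if it beats $c$ or is drawn at random, and this has probability at most $2\varepsilon+2(K-1)\varepsilon/K\le4\varepsilon$.

**Quantiles move slowly.** Let $t=q_y(w+|y-y'|)$, so that $F_y(t)\ge\Phi((w+|y-y'|)/\omega)$. Inequality (2) at noise level $\omega$ gives $F_{y'}(t)\ge\Phi(w/\omega)$. Therefore

$$q_{y'}(w)\le q_y(w+|y-y'|)\qquad\text{for all } y,y',w. \tag{5}$$

**Reduction to a segment.** Take $g$ and $m$ from Lemma 5, and put

$$B(y)=\mathrm E\,g\big(\phi(y+\omega Z)\big)=\mathrm E\,g\big(q_y(\omega W)\big).$$

This function is continuous, and $\mathrm E\,B(x+\tau Z)=\mathrm E_Pg$. By (4) we may choose $\eta>0$ with

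$$\mathrm E\,B(x+\tau Z)>m+3/N+\eta/\omega .$$

Let $E^\eta$ be the open $\eta$-neighbourhood of $E$, and let $\gamma$ be the density of $\mathcal N(x,\tau^2I)$. Suppose that the claim fails. Then the functions

$$(1_{E^\eta}-2\varepsilon)\,\gamma\qquad\text{and}\qquad(B-m-3/N-\eta/\omega)\,\gamma$$

are lower semicontinuous and have positive integrals.

Localization gives a segment, on which we normalize $\ell^{d-1}\gamma$ to a probability measure. In arc length, its density is a Gaussian of variance $\tau^2$ times a log-concave function. By contraction it is the law of $\Gamma(W')$ for a $\tau$-Lipschitz map $\Gamma:\mathbb R\to\mathbb R^d$. (If the segment is a point, take $\Gamma$ constant.) Thus

$$\mathbb P[\Gamma(W')\in E^\eta]>2\varepsilon,\qquad \mathrm E\,B(\Gamma(W'))>m+3/N+\eta/\omega. \tag{6}$$

**One point of $E$ controls the segment.** Since $\mathbb P[|W'|>s]=2\varepsilon$, there is $w_0\in[-s,s]$ with $\Gamma(w_0)\in E^\eta$. Choose $y_0\in E$ within distance $\eta$ of $\Gamma(w_0)$, and set

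$$A(t)=\mathrm E\,g\big(q_{y_0}(\omega W+t)\big).$$

The function $A$ is nondecreasing, takes values in $[0,1]$, and is $1/\omega$-Lipschitz. By (5),

$$B(\Gamma(w))\le A(\tau|w-w_0|+\eta)\le A(\tau|w-w_0|)+\eta/\omega .$$

Because $|w_0|\le s$, the variable $|W'-w_0|$ is stochastically at most $|W'+s|$. The latter equals $W'+s$ except with probability $\varepsilon$. Also, $\omega W+\tau(W'+s)$ has the law of $\sigma W+r$. Hence

$$\mathrm E\,B(\Gamma(W'))\le \mathrm E\,g\big(q_{y_0}(\sigma W+r)\big)+\varepsilon+\eta/\omega. \tag{7}$$

Since $y_0\in E$, identity (3) shows that the law of $q_{y_0}(\sigma W+r)$ lies in $\mathcal B$. The first term on the right of (7) is therefore at most $m$. As $\varepsilon\le3/N$, this contradicts (6). ∎

### A.4 Proof of Proposition 2

Put $\delta=\varepsilon^{2\sigma/(\sigma-\tau)}$ and

$$\tilde q_y(w)=F_y^{-1}\big(\Phi(w/\omega)-\delta\big),$$

with the convention that $F_y^{-1}(p)=-1$ for $p\le0$.

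For a fixed pair $c,j$, the empirical distribution function is uniformly within $\delta$ of $F_y$ except with probability $2e^{-2n\delta^2}\le\varepsilon$ (Massart, 1990). When it is, the sampled statistic is at least $\mathrm E\,\tilde q_y(\sigma W)$. It therefore suffices to prove the claim of Appendix A.3 for $E=\{y:\mathrm E\,\tilde q_y(\sigma W)\le0\}$, since each comparison is then lost with probability at most $3\varepsilon$.

The proof is unchanged up to and including (7). Identity (3) now gives $\mathrm E\,g(\tilde q_{y_0}(\sigma W+r))\le m$.

Let $V=(\sigma W+r)/\omega$. The function $g\circ F_{y_0}^{-1}$ is nondecreasing with values in $[0,1]$. Integrating over its level sets gives

$$\mathrm E\,g\big(q_{y_0}(\sigma W+r)\big)\le m+\sup_I\mathbb P[\Phi(V)\in I],$$

where $I$ ranges over intervals of length $\delta$.

Put $v_0=s(\sigma+\tau)/\omega$, so that $\mathbb P[|V|>v_0]\le2\varepsilon$. On $[-v_0,v_0]$, the density of $V$ is at most $e^{v_0^2/2}$ times the standard normal density. Since $e^{s^2/2}\le1/\varepsilon$,

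$$\delta e^{v_0^2/2}\le\delta\,\varepsilon^{-(\sigma+\tau)/(\sigma-\tau)}=\varepsilon .$$

The supremum is thus at most $3\varepsilon$, and the right side of (7) is at most $m+4\varepsilon+\eta/\omega$. As $4\varepsilon\le3/N$, this again contradicts (6). ∎

### A.5 Proof of Theorem 3: upper bounds

Suppose that $H$ is certified at radius $r$ on $\mathcal T$. For $\varepsilon\le3/N$, put $\tau=r/u(\varepsilon)$. Lemma 5 gives $\tau<\sigma$, so Theorem 1 applies at every point of $\mathcal T$ with the same $h$.

**Top count.** Take $\varepsilon=1/(200NK)$, and accept if all $N$ votes are for $c$. By Theorem 1, $h$ is accepted with probability at least $0.99$.

If a hard classifier is not robust at radius $\tau u(5/N)$, then its error probability is at least $1/2$ after some allowed shift. By (2), its error probability at $x$ is at least $5/N$, so it is accepted with probability at most $e^{-5}<0.01$. This proves (1), whose right side tends to $\sqrt{1+\kappa}$.

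For the sampled version, use the same verifier with $\varepsilon=N^{-1-\eta}/K$. Lemma 5 gives $\tau/\sigma<u(3/N)/u(\varepsilon)\le(1+\eta)^{-1/2}+o(1)$. Hence $n=N^{O(1/\eta)}$ suffices in Proposition 2, and the loss $u(\varepsilon)/u(5/N)$ tends to $\sqrt{1+\kappa+\eta}$.

**All labels.** Take $\varepsilon=1/N$, $k=12+\log K$ and $\beta=(2k+10)/N$. Accept if every rival receives at most $k$ votes.

For $h$, each rival's count $M$ satisfies $\mathrm Ee^M\le e^{4(e-1)}\le e^7$. The verifier therefore rejects with probability at most $Ke^{7-k}=e^{-5}$.

For soundness, suppose first that some rival has probability at least $\beta$. Its count satisfies $\mathrm Ee^{-M}\le e^{-N\beta/2}$, so the verifier accepts with probability at most $e^{k-N\beta/2}=e^{-5}$. Otherwise every rival has probability below $\beta$ and $c$ has probability above $1-K\beta$. In that case (2) gives robustness at radius

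$$\frac\tau2\big(u(\beta)+u(K\beta)\big)=\Big(\frac{1+\sqrt{1-\kappa}}2+o(1)\Big)\,r .\qquad∎$$

### A.6 Proof of Theorem 3: lower bounds

Let $d=K$ and $\mathcal T=\{(\sqrt2e_c,c):1\le c\le K\}$. Distinct points are at distance $2$.

#### A.6.1 Scores certify every fixed radius $r<1$

Put $L=2+3\sqrt{\log N}$, and let $\bar z$ be the mean of the coordinates of $z$. Define

$$H_j(z)=\frac1K\Big(1+\frac{z_j-\bar z}{2L}\Big)\ \text{ if }\|z\|_\infty\le L,\qquad H_j(z)=\frac1K\ \text{ otherwise}.$$

Take $\sigma=1$. At the point labelled $c$, the verifier computes $D_j=\sqrt2LK(H_c-H_j)$ and $\tilde D_j=\max(D_j,-2L)$ for each sample. It accepts if, for every $j\ne c$, both of the following hold:

- all samples have $D_j\ge-2L$;
- the sample mean of $e^{-\tilde D_j}$ is at most $e^{-1/2}+N^{-1/4}$.

For our $H$, the first condition always holds. Outside an event of probability $O(N^{-3})$, on which it vanishes, $D_j$ equals $(X_c-X_j)/\sqrt2\sim\mathcal N(1,1)$. Thus $\mathrm Ee^{-\tilde D_j}\le e^{-1/2}+O(N^{-3})$. Since $0\le e^{-\tilde D_j}\le e^{2L}=N^{o(1)}$, Hoeffding's inequality and a union bound show that $H$ is accepted with probability tending to one.

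For soundness, consider any classifier accepted with probability above $0.01$. For large $N$ and every $j\neq c$, it must satisfy

$$\mathbb P[D_j<-2L]\le5/N,\qquad \mathrm Ee^{-\tilde D_j}\le e^{-1/2}+2N^{-1/4}.$$

Let $\nu$ be the smoothing measure shifted by at most $r$. Its KL divergence from the unshifted measure is at most $r^2/2$. The Donsker–Varadhan inequality and (2) give

$$\mathrm E_\nu D_j\ge-\frac{r^2}2-\log\mathrm Ee^{-\tilde D_j}-2LK\,\Phi\big(1-u(5/N)\big)\ge\frac{1-r^2}2-o(1)>0,$$

because the last subtracted term is $N^{\kappa-1+o(1)}$. The verifier is therefore sound, and $R_{\rm score}(\mathcal T)\ge1-o(1)$.

#### A.6.2 What votes can certify

Write $U=u(1/N)$.

**Lemma 6.** Let a hard classifier have error probability $p$ at $(x,c)$. If a label verifier certifies radius $r$ there, then

$$2r/\sigma\le\min\{u(p),U\}+\min\{u(p/(K-1)),U\}.$$

If a top-count verifier does so, then $r/\sigma\le\min\{u(p),U\}$.

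*Proof.* Let $\theta$ be the label law, and pick $j\ne c$ with $\theta_j\ge p/(K-1)$. The law $\theta'=(1-1/N)\theta+e_j/N$ satisfies $1-\theta'_c\ge\max\{p,1/N\}$ and $\theta'_j\ge\max\{\theta_j,1/N\}$.

Realize $\theta'$ by a classifier that returns $c$ on a half-space, $j$ on an opposite half-space, and the other labels in between. By indistinguishability this classifier is $r$-robust. Shifting toward the half-space labelled $j$ shows that $2r/\sigma\le u(1-\theta'_c)+u(\theta'_j)$.

For a top-count verifier, first relabel every wrong vote as $j$. This does not change what the verifier sees, and it makes $\theta_j=p$. ∎

When $\kappa=0$, the lower bounds follow from $G_{\rm top},G_{\rm label}\ge1$. So assume $\kappa>0$.

Consider any hard classifier and noise level $\sigma$, and let $p$ be the largest error probability over the $K$ points. Put $a=\sqrt2/\sigma$ and $b=u(1/K)\sim\sqrt\kappa\,U$.

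Some label has probability at most $1/K$ under $\mathcal N(0,\sigma^2I)$. Applying (2) to that label gives

$$p\ge\Phi(b-a). \tag{8}$$

The nearest-point rule minimizes the average error. It errs at the first point whenever $Z_1<-a/2$ and $\max_{j>1}Z_j>a/2$. Hence

$$p\ge\tfrac12\,\Phi(-a/2)\min\{1,(K-1)\Phi(-a/2)\}. \tag{9}$$

Now take any sequence of classifiers, noise levels and certified radii as $N\to\infty$, and pass to a subsequence on which $a/U\to\alpha\in[0,\infty]$. If $\alpha=\infty$, Lemma 6 gives $r\le\sigma U\to0$ for both kinds of verifier.

For $0<\alpha<\infty$, define

$$f(\alpha)=\begin{cases}\alpha-\sqrt\kappa,&\alpha\le2\sqrt\kappa,\\ \sqrt{\alpha^2/2-\kappa},&\alpha\ge2\sqrt\kappa,\end{cases}\qquad f_+=\max(f,0).$$

Using (8) in the first range and (9) in the second, we obtain

$$u(p)\le\big(f(\alpha)+o(1)\big)U,\qquad u\Big(\frac p{K-1}\Big)\le\Big(\sqrt{f_+(\alpha)^2+\kappa}+o(1)\Big)U .$$

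**Top count.** If $\alpha=0$, then (8) gives $p>1/2$ for large $N$, and no radius is certified. Otherwise Lemma 6 gives

$$\limsup r\le\sqrt2\,\min\{f(\alpha),1\}/\alpha .$$

The ratio $f(\alpha)/\alpha$ is increasing, and $f(\alpha)=1$ at $\alpha=\sqrt{2(1+\kappa)}$. The bound is therefore at most $1/\sqrt{1+\kappa}$.

**All labels, with $\kappa\le1/2$.** Put $\Lambda=(1+\sqrt{1-\kappa})/2$, and note that $\Lambda\ge(1+\sqrt2)/(2\sqrt2)$. For $0<\alpha<\infty$, Lemma 6 gives

$$\limsup r\le\frac{f(\alpha)+\min\{\sqrt{f_+(\alpha)^2+\kappa},\,1\}}{\sqrt2\,\alpha}.$$

We check that the right side is at most $\Lambda$ in each range of $\alpha$.

- If $\alpha\le\sqrt\kappa$, it equals $1/\sqrt2$.
- If $\alpha=(1+t)\sqrt\kappa$ with $0\le t\le1$, it is at most
$$\frac{t+\sqrt{1+t^2}}{\sqrt2(1+t)}\le\frac{1+\sqrt2\,t}{\sqrt2(1+t)}\le\frac{1+\sqrt2}{2\sqrt2}.$$
- If $\alpha=\sqrt2\,t\ge2\sqrt\kappa$, it equals $(\sqrt{t^2-\kappa}+\min\{t,1\})/(2t)$. This increases for $t\le1$. For $t>1$ its derivative has the sign of $\kappa/\sqrt{t^2-\kappa}-1$, which is negative. The maximum is $\Lambda$, attained at $t=1$.

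It remains to treat $\alpha=0$, where eventually $a\le b$. Since $(\log\Phi)'\le1$ on $[0,\infty)$ and $\Phi(b)=(K-1)/K$, inequality (8) gives $p/(K-1)\ge e^{-a}/K$. The bound $\Phi(-b-t)\le e^{-bt}\Phi(-b)$, valid for $t\ge0$, then gives $u(p/(K-1))\le b+a/b$. Combining this with $u(p)\le a-b$ yields

$$r\le\frac\sigma2\,a\Big(1+\frac1b\Big)\to\frac1{\sqrt2}<\Lambda .$$

We conclude that $R_{\rm top}(\mathcal T)\le(1+\kappa)^{-1/2}+o(1)$, and that $R_{\rm label}(\mathcal T)\le\Lambda+o(1)$ when $\kappa\le1/2$. Together with Appendix A.6.1, this completes the proof. ∎

### A.7 Proof of Theorem 4

With two labels, a soft classifier is determined by $\phi=H_1-H_2\in[-1,1]$.

**(a)** Put $L=\sqrt{2\log N}$ and $d=\lceil N^{2.2}\rceil$. Give label 1 to the origin and label 2 to the points $Le_1,\dots,Le_d$.

*Votes.* The $\chi^2$ divergence of $\frac1d\sum_i\mathcal N(Le_i,I)$ from $\mathcal N(0,I)$ is $(e^{L^2}-1)/d\le N^{-0.2}$. Their total variation distance is thus at most $N^{-0.1}/2$. Every hard classifier therefore has error probability at least $1/2-N^{-0.1}/4$ at some point. For large $N$, Lemma 6 limits the radius there to $N^{-0.1}$.

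*Scores.* Put $p_0=N^{-0.81}$, $p_1=\Phi(-0.8L)$ and

$$\phi(z)=p_0-1\big[\max_iz_i>1.8L\big].$$

At the origin, accept if every sample has $\phi\ge p_0$. At $Le_i$, accept if every sample has $\phi\le p_0$ and at least $Np_1/2$ samples have $\phi=p_0-1$.

The indicator has mean $O(N^{-1.04})$ at the origin and mean at least $p_1=N^{-0.64+o(1)}$ at $Le_i$. Hence $\phi$ is accepted at every point with probability tending to one.

Now consider any classifier accepted with probability above $0.01$. Its scores on the forbidden side of $p_0$ have probability at most $5/N$. After a shift of length at most $0.09L$, inequality (2) bounds their probability by $N^{-0.91^2+o(1)}=o(p_0)$. At the origin, the shifted mean is therefore positive.

At $Le_i$, Chernoff's bound also forces $\mathbb P[\phi=p_0-1]\ge p_1/4$. After the shift, this probability is at least $N^{-0.89^2-o(1)}$, which is much larger than $p_0$. The shifted mean is therefore negative, and both verifiers are sound.

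**(b)** *Scores.* Take $\lambda=1$. Let $\phi=1$ on $\{z:z_1-1\ge\max_{i>1}|z_i|\}$, let $\phi=-1$ on the mirror image of this set, and let $\phi=0$ elsewhere. By symmetry it suffices to treat the point $e_1$.

There $\mathbb P[\phi=1]=1/(2d)$. On the mirror image we have $\|z-e_1\|_\infty=\|z+e_1\|_\infty+2$, so $\mathbb P[\phi=-1]=e^{-2}/(2d)$.

Accept if at least $0.45N/d$ scores equal $1$ and at most $0.1N/d$ are negative. For $N\ge Cd$, Chernoff's bounds show that $\phi$ is accepted with probability at least $0.99$. They also show that any classifier accepted with probability above $0.01$ has $\mathbb P[\phi=1]\ge0.4/d$ and $\mathbb P[\phi<0]\le0.14/d$.

A shift of $\ell_\infty$ norm at most $1/2$ changes the density by a factor between $e^{-1/2}$ and $e^{1/2}$. Since $0.4e^{-1/2}>0.14e^{1/2}$, such a classifier is robust at radius $1/2$.

*Votes.* The first partial derivative of the noise density has $L^1$ norm $\lambda/d$. The two smoothing measures are thus within total variation distance $\lambda/d$, and any hard classifier has error probability $p\ge(1-\lambda/d)/2$ at one of the two points.

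Let $M(z)=(\max_iz_i+\min_iz_i)/2$. Then

$$\|z\|_\infty=|M(z)|+\tfrac12\big(\max_iz_i-\min_iz_i\big),\qquad M(z+t\mathbf 1)=M(z)+t .$$

Integrating along lines parallel to $\mathbf 1$ shows that $M$ has the Laplace density $\frac\lambda2e^{-\lambda|t|}$ under the noise. Repeating the proof of Lemma 6 with level sets of $M$ in place of half-spaces, and with shifts along $\mathbf 1$, gives

$$r\le\frac1\lambda\log\frac1{2\max\{p,1/N\}} .$$

If $\lambda\le d/2$, this is at most $-\lambda^{-1}\log(1-\lambda/d)\le2/d$. If $\lambda>d/2$, it is at most $2(\log N)/d$. ∎
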